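# The smallest non-elliptical families closed under linear transforms, marginalization and conditioning

Claude

*Autonomous unpublished manuscript*

**Summary**

The $k$-dimensional skew-normal family has $k(k+5)/2$ parameters. It is closed under linear transforms and marginalization, but not under conditioning. This paper determines how many parameters exact closure requires, and which distributions attain the minimum. We consider families of absolutely continuous distributions, given in every dimension, which are closed under the three operations and whose members are all marginals of members of higher dimension. If such a family contains a non-elliptical distribution, it has at least $k(k+5)/2+1$ parameters for all large $k$. If it has no more than this, its non-elliptical members belong to six explicit types, all of which occur. The types are represented by the extended skew-normal, extended skew-$t$, noncentral $t$ and generalized hyperbolic distributions, and by two-component mixtures of normal and of $t$ distributions. No moments, symmetry or mixture structure are assumed.

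## 1 Introduction

Much of multivariate analysis consists of forming linear combinations of variables, discarding some of them, and conditioning on others. The normal family is preserved by all three operations, and its competitors are routinely judged by how much of this behaviour they retain. Since the skewness of real data often rules out elliptical models, one would like to know which non-elliptical families retain all of it with few additional parameters.

This concern motivates the study of the skew-normal distribution by Azzalini & Capitanio (1999). The distribution, due to Azzalini & Dalla Valle (1996), has a location vector, a scale matrix and a shape vector, making
$$d_k=\tfrac12k(k+5)$$
parameters in dimension $k$. Its conditional distributions generally fall outside the family, and Azzalini & Capitanio (1999, section 5.2) proposed to approximate them by skew-normal ones.

Exact closure has been obtained by a number of separate constructions. One more parameter gives the extended skew-normal family (Arnold & Beaver, 2000; Capitanio, Azzalini & Stanghellini, 2003), which has a Student analogue (Adcock, 2010; Arellano-Valle & Genton, 2010). The generalized hyperbolic family is closed too (Blæsild, 1981). So are the larger unified skew-normal and skew-elliptical classes (Arellano-Valle & Azzalini, 2006; Karling, Durante & Genton, 2024), and the class of normal mixtures with an unrestricted mixing law (Arellano-Valle & Azzalini, 2021). Faul, Ginsbourger & Spycher (2024) formalize closure under conditioning across dimensions and show that it passes to finite mixtures.

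These contributions start from a family and verify its closure. Results in the opposite direction are available within the elliptical class; see Cambanis, Huang & Simons (1981), Kano (1994) and Arellano-Valle & Bolfarine (1995). They leave open whether some other skew family of the size of the skew-normal could be exactly closed, and whether the known constructions are a few among many.

We answer both questions, for families of continuous distributions which are consistent across all dimensions. Specifically, we show that: (a) a closed family with a non-elliptical member needs at least $d_k+1$ parameters for all large $k$; (b) with this number, exactly six non-elliptical types are possible; (c) among the distributions so obtained, the $\chi^2$ distribution of quadratic forms singles out the skew-normal, up to a random sign. With $d_k+2$ parameters an arbitrary univariate distribution can be built into the family, so that no list of parametric types exists.

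Section 2 gives the definitions and the main theorem. Section 3 reduces the problem to the law of two mixing variables, and section 4 shows that a shortage of parameters forces this law to satisfy two differential equations. The equations are solved in section 5, and section 6 presents some consequences.

## 2 Closed systems

### 2.1 Definitions

A *system* is a sequence $\mathcal F=(\mathcal F_1,\mathcal F_2,\ldots)$, where $\mathcal F_k$ is a set of absolutely continuous distributions on $\mathbb R^k$. We write $Y\in\mathcal F_k$ when the law of $Y$ is a member. The system is *closed* if the following conditions hold.

- **(L)** If $Y\in\mathcal F_k$, $A$ is an $h\times k$ matrix of rank $h$ and $b\in\mathbb R^h$, then $AY+b\in\mathcal F_h$.
- **(M)** Every member of $\mathcal F_k$ is a marginal of a member of $\mathcal F_{k+1}$.
- **(C)** If $(Y_1,Y_2)\in\mathcal F_k$ and $Y_1$ has dimension $h<k$, then the law of $Y_2$ given $Y_1=y_1$ belongs to $\mathcal F_{k-h}$ for almost every value $y_1$ of $Y_1$.

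Together, (L) and (M) imply that $\mathcal F_k$ is exactly the set of marginals of $\mathcal F_{k+1}$.

We count parameters in a way that does not depend on a parametrization. A *test function* is a smooth function with compact support. Let $\dim\mathcal F_k$ be the supremum of the integers $n$ for which there are test functions $g_1,\ldots,g_n$ such that
$$\{(\mathbb E g_1(Y),\ldots,\mathbb E g_n(Y)) : Y\in\mathcal F_k\}$$
is not a Lebesgue null set in $\mathbb R^n$.

Suppose that $\mathcal F_k$ is covered by countably many families, each with at most $n$ real parameters, on which the expectations of test functions depend in a locally Lipschitz manner. Then $\dim\mathcal F_k\le n$. Our results therefore apply to the ordinary parameter count of any regular model, whether identifiable or not. Lower bounds come from the next lemma.

**Lemma 1.** *Let $P_\theta$ be distributions on $\mathbb R^k$, indexed by an open Euclidean set $\Theta$, such that $\int g\,dP_\theta$ is continuously differentiable for every test function $g$. Suppose that $\{\theta:P_\theta\in\mathcal F_k\}$ meets every ball in $\Theta$ in a set which is not null. Then, at every $\theta$, the functionals $g\mapsto(\partial/\partial\theta_i)\int g\,dP_\theta$ span a space of dimension at most $\dim\mathcal F_k$.*

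*Proof.* If they span a space of dimension $n$, choose $g_1,\ldots,g_n$ so that the map $\theta\mapsto(\int g_j\,dP_\theta)_{j\le n}$ has rank $n$ at that point. The map is a submersion on a small ball, where inverse images of null sets are null. Hence the image of $\{\theta:P_\theta\in\mathcal F_k\}$ is not null. ∎

### 2.2 Six types of distribution

The distributions which emerge are normal mixtures of the form
$$Y=\xi+\delta V+\Lambda^{-1/2}X,\qquad X\sim N_k(0,\Sigma),\tag{1}$$
where $\xi,\delta\in\mathbb R^k$ and the pair $(V,\Lambda)$ is independent of $X$. The law $\mu$ of the pair, on the half-plane $\mathbb H=\mathbb R\times(0,\infty)$, is the *mixing law*. The matrix $\Sigma$ may be singular, provided that $Y$ has a density. When $\delta=0$, $Y$ is a scale mixture of normals, and is elliptical.

Throughout, $p$, $q$ and $r$ denote polynomials in $v$ of degree at most two, with $q(v)=q_0+q_1v+q_2v^2$ and so on. Put
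$$\psi(v)=\begin{cases}c_+v^\gamma,& v>0,\\ c_-|v|^\gamma,&v<0,\end{cases}\tag{2}$$
where $\gamma>-1$ and the constants $c_\pm\ge0$ are not both zero. We say that (1) is of type I–VI if
$$\mu(dv,d\lambda)=C(\nu,q)^{-1}\lambda^\nu e^{-\lambda q(v)}\,m(dv,d\lambda),\tag{3}$$
where $m$ is the corresponding measure of Table 1. The real number $\nu$ and the polynomial $q$ are restricted only by finiteness of the normalizing constant $C(\nu,q)$.

| Type | Measure $m$ | Familiar members |
|---|---|---|
| I | $\psi(v)\,dv$ on the line $\lambda=1$ | extended skew-normal ($\gamma=0$, $c_-=0$, $q_2>0$) |
| II | $\psi(v)\,dv\,d\lambda$ | extended skew-$t$ ($\gamma=0$, $c_-=0$, $q_2>0$, $q>0$) |
| III | unit masses at $(1,1)$ and $(-1,\lambda_0)$ | mixture of two normals with proportional variance matrices |
| IV | $c_\pm\,d\lambda$ on the half-lines $v=\pm1$ | mixture of two $t$'s with equal degrees of freedom and proportional scale matrices |
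| V | $c_\pm\,d\lambda$ on the curves $v=\pm\lambda^{-1/2}$ | noncentral $t$ of Kshirsagar (1961) ($c_-=0$, $q$ constant) |
| VI | $d\lambda$ on the curve $v=1/\lambda$ | generalized hyperbolic, with its boundary cases |

*Table 1: The six types. In I and II the function $\psi$ is not constant; in III, $\lambda_0>0$; in IV both $c_+$ and $c_-$ are positive.*

**Theorem 2.** *Let $\mathcal F$ be a closed system such that $\dim\mathcal F_k\le d_k+1$ for infinitely many $k$. Then:*

*(a) every member of $\mathcal F$ is a scale mixture of normals or is of one of the types I–VI;*

*(b) unless all members are scale mixtures of normals, $\dim\mathcal F_k\ge d_k+1$ for every $k\ge2$.*

*Conversely, every distribution of type I–VI belongs to a closed system with $\dim\mathcal F_k=d_k+1$ for every $k\ge2$.*

The proof occupies the next three sections. Part (b) has an immediate consequence.

**Corollary 3.** *A closed system with a non-elliptical member has $\dim\mathcal F_k\ge d_k+1$ for all sufficiently large $k$.*

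Hence the failure of (C) for the skew-normal family could not have been avoided by another choice of skewing mechanism with the same number of parameters.

In the minimal systems that we construct, $m$ is fixed and $\nu$ moves in steps of $1/2$, as the degrees of freedom of a $t$ distribution move in whole steps under conditioning. The extended skew-$t$ and generalized hyperbolic families are usually given a free index, and then have $d_k+2$ parameters. In that form they are unions of minimal systems.

## 3 Reduction to a mixing law

### 3.1 Canonical form

Denote by $Z_k(\mu)$ the law of $(V,\Lambda^{-1/2}U)$, where $U\sim N_{k-1}(0,I)$ is independent of $(V,\Lambda)\sim\mu$. Its characteristic function is $\mathbb E\exp\{iuV-|t|^2/(2\Lambda)\}$, so it determines $\mu$ when $k\ge2$. For $\tau\ge0$, denote by $H_\tau\mu$ the law of
$$\bigl(V+(\tau/\Lambda)^{1/2}U_0,\ \Lambda\bigr),$$
where $U_0$ is an independent $N(0,1)$ variable.

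If (1) has a density and $\delta\ne0$, then $\Sigma$ is positive definite on $\delta^\perp$. Take a $\Sigma$-orthonormal basis $t_2,\ldots,t_k$ of $\delta^\perp$, and a vector $t_1$ which is $\Sigma$-orthogonal to it and has $t_1^\top\delta=1$. Then
$$\bigl(t_i^\top(Y-\xi)\bigr)_{i\le k}\sim Z_k(H_\tau\mu),\qquad\tau=t_1^\top\Sigma t_1.\tag{4}$$
This is the analogue of the canonical form of Azzalini & Capitanio (1999, Proposition 4).

**Proposition 4.** *Under the assumptions of Theorem 2, every member of $\mathcal F_k$, $k\ge2$, is a non-singular affine transform of some $Z_k(\mu)$.*

This preliminary fact does not involve conditioning. It combines classical arguments on rotation groups and spherical distributions, and is proved in the appendix.

### 3.2 Reduced mixing laws

Write $\mu_\lambda$ for the law of $V$ given $\Lambda=\lambda$, and $\hat\mu_\lambda$ for its characteristic function. Statements about almost every $\lambda$ refer to the law of $\Lambda$. We have $\mu=H_\tau\mu'$ for some $\mu'$ if and only if $\hat\mu_\lambda(u)\exp\{\tau u^2/(2\lambda)\}$ is a characteristic function for almost every $\lambda$.

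The set of such $\tau$ is an interval containing zero. It is bounded, because characteristic functions have modulus at most one, and it is closed by Lévy's continuity theorem. Call $\mu$ *reduced* if the interval is $\{0\}$. Taking its right endpoint, we can write every $\mu$ uniquely as $H_\tau\mu'$ with $\mu'$ reduced.

Call $\mu$ *trivial* if $V$ is constant under this reduced part $\mu'$. Equivalently, $\mu_\lambda=N(v_0,\tau/\lambda)$ for some constants $v_0$ and $\tau\ge0$. For trivial $\mu$, (1) is a scale mixture of normals.

A *change of units* is a map $(v,\lambda)\mapsto(av+b,c\lambda)$ with $a\ne0$ and $c>0$. It preserves the above notions, and can be absorbed into $\xi$, $\delta$ and $\Sigma$.

### 3.3 Symmetries

Let $P$ be an absolutely continuous distribution on $\mathbb R^k$. The group $G$ of affine maps preserving $P$ is compact (Billingsley, 1966), so it fixes a point and preserves an inner product.

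Consider the family of all non-singular affine transforms of $P$. Its derivatives at the identity are the functionals
$$\ell_a(g)=\int a(y)^\top\nabla g(y)\,P(dy),$$
where $a$ is an affine vector field. On applying $\ell_a$ to the composition of $g$ with the flow of $a$, we see that $\ell_a=0$ exactly when this flow preserves $P$. Hence
$$\dim\{\ell_a\}=k^2+k-\dim G.\tag{5}$$

**Lemma 5.** *Suppose that $k\ge2$, $\mu$ is not trivial and $P=Z_k(\mu)$ has a density. Then the identity component of $G$ is the group $SO(k-1)$ of rotations of the last $k-1$ coordinates. In particular, $P$ is not elliptical.*

*Proof.* Write points as $(x,y)\in\mathbb R\times\mathbb R^{k-1}$. Since $G$ contains $O(k-1)$, its fixed point has the form $(v_0,0)$, and the invariant quadratic form is proportional to $x^2/\tau+|y|^2$ for some $\tau>0$. In the Lie algebra of the rotations of this form, the complement of the algebra of $SO(k-1)$ is irreducible under $O(k-1)$. If the statement fails, $G$ therefore contains all these rotations, and
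$$\mathbb E\exp\{iu(V-v_0)-\rho/\Lambda\}=\mathbb E\exp\{-(\rho+\tau u^2/2)/\Lambda\}$$
for all real $u$ and $\rho\ge0$. By uniqueness of Laplace transforms $\mu_\lambda=N(v_0,\tau/\lambda)$, a contradiction. ∎

## 4 Conditioning and differential equations

### 4.1 The annihilator of a mixing law

Write $\partial=\partial/\partial v$ and $\partial_\lambda=\partial/\partial\lambda$. Let $\mathcal D$ be the real linear span of the operators
$$\lambda\partial_\lambda,\quad v\partial,\quad\partial,\quad\lambda^{-1}\partial^2,\quad\lambda v^2,\quad\lambda v,\quad\lambda,\quad1.$$
The first three generate changes of units, and the fourth generates $H_\tau$. The remaining ones, which act by multiplication, arise from conditioning. Direct computation shows that $\mathcal D$ is closed under commutators and formal adjoints.

For fixed $\lambda$, the last seven operators span the familiar algebra of quadratic expressions in $v$ and $\partial$. The idea of describing linear transforms and conditioning through this algebra comes from filtering theory; see for instance Hazewinkel (1988).

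For a locally finite measure $\mu$ on $\mathbb H$, define its *annihilator*
$$\mathcal A(\mu)=\{D\in\mathcal D: D\mu=0\},$$
where derivatives are taken in the sense of generalized functions. This is a Lie algebra. Its elements with no term in $\lambda\partial_\lambda$ form a subspace $\mathcal A_0(\mu)$, of codimension at most one, which contains all commutators of $\mathcal A(\mu)$. If $D\in\mathcal A_0(\mu)$, then $D\mu_\lambda=0$ for almost every $\lambda$, as is seen by using test functions $g(v)\chi(\lambda)$ with $g$ in a countable dense set.

**Lemma 6.** *The dimensions of $\mathcal A(\mu)$ and $\mathcal A_0(\mu)$ are unaffected by a change of units, by multiplication of $\mu$ by $\lambda^\nu e^{-\lambda q(v)}$, and, for a probability measure $\mu$, by application of $H_\tau$.*

*Proof.* Each operation conjugates $\mathcal D$ onto itself and preserves the coefficient of $\lambda\partial_\lambda$. This is clear for the first. The second amounts to the substitutions
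$$\partial\to\partial-\lambda q'(v),\qquad\lambda\partial_\lambda\to\lambda\partial_\lambda+\nu-\lambda q(v).$$
After Fourier transformation in $v$, the third is multiplication by the non-vanishing function $\exp\{-\tau u^2/(2\lambda)\}$, and it amounts to
$$v\to v-\tau\lambda^{-1}\partial,\qquad\lambda\partial_\lambda\to\lambda\partial_\lambda-\tfrac12\tau\lambda^{-1}\partial^2.$$
Both substitutions are invertible and preserve $\mathcal D$. ∎

### 4.2 Counting parameters

The next result connects the size of a closed system with the annihilator. Each parameter saved below $d_k+3$ imposes one equation on the mixing law.

**Proposition 7.** *Let $\mathcal F$ be a closed system and $k\ge2$. If $Z_{k+3}(\mu)\in\mathcal F_{k+3}$ and $\mu$ is not trivial, then*
$$\dim\mathcal F_k\ge d_k+3-\dim\mathcal A(\mu).$$

*Proof.* We first produce members of $\mathcal F_k$. Let $(V,Y_1,\ldots,Y_{k+2})\sim Z_{k+3}(\mu)$ and $\sigma>0$, and condition on $V+\sigma Y_1=y_1$ and $Y_2=y_2$. These two variables have an everywhere positive joint density. By Bayes' formula, the conditional law of $(V,Y_3,\ldots,Y_{k+2})$ is $Z_{k+1}(\mu^q)$, where
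$$\mu^q\propto\lambda e^{-\lambda q(v)}\mu,\qquad q(v)=\tfrac12\{(v-y_1)^2/\sigma^2+y_2^2\}.$$
For $y_2>0$, the map $(\sigma,y_1,y_2)\mapsto q$ is a diffeomorphism onto the open set of strictly positive polynomials of degree two. By (L), (C) and Fubini's theorem, those $q$ for which $Z_{k+1}(\mu^q)\in\mathcal F_{k+1}$ form a non-null subset of every ball.

Now replace the pair $(V,Y_3)$ by the single variable $V+\tau^{1/2}Y_3$. It follows that, for these $q$ and all $\tau\ge0$, $\mathcal F_k$ contains every non-singular affine transform of $Z_k(H_\tau\mu^q)$.

Expectations of test functions under this family are continuously differentiable in the affine map, in $q$ and in $\tau\ge0$. Indeed $\lambda^2|v|^je^{-\lambda q(v)}$ is bounded for $j\le2$, locally uniformly in $q$, and the factor $\lambda^{-1}$ produced by differentiation in $\tau$ is cancelled by the factor $\lambda$ in $\mu^q$. By Lemma 1 the derivatives span a space of dimension at most $\dim\mathcal F_k$ when $\tau>0$, and the same holds at $\tau=0$ by continuity.

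Let $\mathcal T$ be this space at the identity map, $\tau=0$ and $q=1+v^2$, and write $\mu^*$ for the corresponding $\mu^q$. The law $Z_k(\mu^*)$ has a density, since it is absolutely continuous with respect to $Z_k(\mu)$. Also $\mu^*$ is not trivial. Otherwise $\mu_\lambda$ would be a fixed point mass, or would have density proportional to $e^{-\lambda p(v)}$ for a fixed $p$, and $\mu$ would be trivial.

By (5) and Lemma 5, the functionals $\ell_a$ for $P=Z_k(\mu^*)$ form a subspace of $\mathcal T$ of dimension
$$k^2+k-\tfrac12(k-1)(k-2)=d_k-1.$$
Averaging over $O(k-1)$ projects this subspace onto the span of three elements, associated with translation of $x$, dilation of $x$ and dilation of $y$. The functionals with average zero thus contribute at least $d_k-4$ dimensions to $\mathcal T$. It remains to find $7-\dim\mathcal A(\mu)$ independent elements of $\mathcal T$ which are invariant under $O(k-1)$.

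Put $\bar g(v,\lambda)=\mathbb E g(v,\lambda^{-1/2}U)$. The three elements just mentioned, and the derivatives in $\tau,q_0,q_1,q_2$, are all invariant. Up to constant factors they are the functionals $g\mapsto\int L\bar g\,d\mu^*$, where $L$ runs through
$$\partial,\quad v\partial,\quad\lambda\partial_\lambda,\quad\lambda^{-1}\partial^2,\quad\lambda v^j-\textstyle\int\lambda v^j\,d\mu^*\quad(j=0,1,2).$$
These seven operators are linearly independent. Suppose that a linear combination $L$ of them gives the zero functional. We claim that the adjoint of $L$ belongs to $\mathcal A(\mu^*)$; by Lemma 6, this will complete the proof.

On taking $g(x,y)=g_1(x)g_2(y)$, we have
$$\int L(g_1\chi)\,d\mu^*=0\tag{6}$$
for $\chi(\lambda)=\mathbb E g_2(\lambda^{-1/2}U)$. Equation (6) is preserved under bounded pointwise convergence of $\chi$ and $\lambda\chi'$. Since
$$\lambda\chi'(\lambda)=\tfrac12\mathbb E\{g_2(\lambda^{-1/2}U)(k-1-|U|^2)\},$$
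we may let $g_2$ tend boundedly to $\cos(t^\top y)$. Hence (6) holds when $\chi$ is any polynomial in $z=e^{-1/\lambda}$. A test function of $\lambda$ is a $C^1$ limit of such polynomials on $0\le z\le1$, and $\lambda\chi'=-z\log z\,(d\chi/dz)$. Therefore (6) holds for all test functions $g_1$ and $\chi$, which proves the claim. ∎

## 5 Solution of the equations

### 5.1 Removal of the second derivative

Positivity of $\mu$ now becomes essential. It implies that a solution of a second-order equation in $v$ always contains a normal component.

**Lemma 8.** *If $\mu$ is reduced, every non-zero element of $\mathcal A_0(\mu)$ is proportional to an operator of one of the forms*
$$\lambda p(v)+\kappa,\qquad(v-v_0)\partial+\lambda p(v)+\kappa,$$
*where $v_0$ and $\kappa$ are constants.*

*Proof.* Two other forms must be excluded. If $\partial+\lambda p+\kappa$ annihilates $\mu$, then $\mu_\lambda$ has density proportional to $\exp(-\lambda\int_0^vp-\kappa v)$. Integrability forces $p$ to be linear with a positive slope $1/\tau$. Then $\mu_\lambda$ is normal with variance $\tau/\lambda$, and $\mu$ is not reduced.

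Suppose next that $\lambda^{-1}\partial^2+(bv+c)\partial+\lambda p+\kappa$ annihilates $\mu$. For almost every $\lambda$, $\mu_\lambda$ has a smooth density $f$ which solves the corresponding ordinary differential equation. This density is strictly positive, since $f'$ would vanish at a zero of $f$. The positive function $w=f\exp\{\lambda(bv^2/4+cv/2)\}$ satisfies
$$w''=Rw,\qquad R(v)=\lambda^2r(v)+\lambda(b/2-\kappa),$$
where $r=(bv+c)^2/4-p$ does not depend on $\lambda$. Integration by parts gives, for every test function $g$,
$$\int(g'^2+Rg^2)\,dv=\int w^2\{(g/w)'\}^2\,dv\ge0.\tag{7}$$
By translating a fixed $g$, we see that $r$ is bounded below. Hence $r(v)=\omega^2(v-v_0)^2+\text{constant}$, with $\omega\ge0$.

If $\omega=0$, then $R$ is constant. A positive solution on the whole line is either constant or a combination of $e^{\pm v\sqrt R}$, $R>0$, with non-negative coefficients.

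If $\omega>0$, put $x=(2\omega\lambda)^{1/2}(v-v_0)$. The equation becomes $w_{xx}=(x^2/4+\gamma+\frac12)w$, for a number $\gamma$ which may depend on $\lambda$. Inequality (7) extends by truncation to $g=e^{-x^2/4}$, and gives $\gamma\ge-1$. The function $J=e^{x^2/4}w$ solves
$$J''-xJ'-(\gamma+1)J=0.$$
For $\gamma=-1$ the solutions are $c_1+c_2\int_0^xe^{s^2/2}ds$, and positivity requires $c_2=0$. For $\gamma>-1$, integration by parts shows that
$$J_\pm(x)=\int_0^\infty s^\gamma e^{\pm sx-s^2/2}\,ds$$
are solutions. Each tends to infinity at the end of the line where the other tends to zero. They therefore form a basis, and a positive solution has non-negative coefficients.

In every case we have obtained
$$f(v)=e^{-\beta\lambda v^2}\int e^{sv}\,\rho_\lambda(ds),\qquad\beta=b/4+\omega/2,$$
where $\rho_\lambda$ is a non-zero positive measure and $\beta$ does not depend on $\lambda$. Since $f$ is integrable, $\beta>0$. Thus $\mu_\lambda$ is a mixture of normal laws with the common variance $1/(2\beta\lambda)$, and again $\mu$ is not reduced. ∎

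### 5.2 Classification

**Proposition 9.** *If $\mu$ is reduced and not trivial, then $\dim\mathcal A(\mu)\le2$. If equality holds, then $\mu$ has the form (3) after a change of units.*

*Proof.* Suppose that $\dim\mathcal A\ge2$, so that $\mathcal A_0\ne\{0\}$. An element of $\mathcal A$ outside $\mathcal A_0$ can be scaled to the form
$$T=\lambda\partial_\lambda+a\lambda^{-1}\partial^2+(bv+c)\partial+\lambda r(v)+\kappa'.\tag{8}$$
If $\dim\mathcal A_0=1$, such an element exists and $\dim\mathcal A=2$.

If $\Lambda$ takes finitely many values, no such element exists. To see this, let $\lambda_1$ be one of the values. Apply $T\mu$ to a test function equal to $(\lambda-\lambda_1)g(v)$ near $\lambda_1$ and to zero near the other values. The result is $-\lambda_1\int_{\{\lambda=\lambda_1\}}g\,d\mu$, which does not vanish for all $g$.

We distinguish four cases. In the first two, $\mathcal A_0$ contains an operator of the second form in Lemma 8, and we may take $v_0=0$. With $q=p_1v+p_2v^2/2$, the measure $\tilde\mu=e^{\lambda q}\mu$ is then annihilated by
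$$D=v\partial+p_0\lambda+\kappa.$$
For almost every $\lambda$, the measure $e^{\lambda q}\mu_\lambda$ is thus homogeneous of degree $\gamma=-\kappa-p_0\lambda$. Being positive and locally finite, it is either a mass at the origin, with $\gamma=-1$, or has a density (2), with $\gamma>-1$. The second alternative has positive probability, because $V$ is not constant.

*Case 1: as above, with $\dim\mathcal A_0\ge2$.* By Lemma 8, the operators of multiplication by $F=\lambda p+\kappa$ form a subspace of codimension one in $\mathcal A_0$. Every such $F$ vanishes on the support of $\mu$. For some $\lambda$ it vanishes on a half-line of values of $v$, so its polynomial $p$ is constant. Since some $F$ is non-zero, $\Lambda$ is constant and $F$ is unique up to a factor. Hence $\mathcal A=\mathcal A_0$ has dimension two, and $\mu$ is of type I.

*Case 2: as above, with $\dim\mathcal A_0=1$.* By Lemma 6, $\mathcal A_0(\tilde\mu)$ is spanned by $D$, and $\tilde\mu$ is annihilated by an operator (8). Subtracting a multiple of $D$, we take $b=0$. The commutator
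$$[T,D]=p_0\lambda+2a\lambda^{-1}\partial^2+c\,\partial-\lambda(r_1v+2r_2v^2)$$
is a multiple of $D$ with no term in $v\partial$, so it is zero. This leaves
$$T=\lambda\partial_\lambda+r_0\lambda+\kappa',\qquad D=v\partial+\kappa.$$
By the first equation, $\tilde\mu$ is the product of $\lambda^{-\kappa'}e^{-r_0\lambda}d\lambda$ and a measure in $v$. By the second, the latter is $\psi(v)\,dv$. This is type II. Here, as in Case 1, $\psi$ is not constant because $\mu$ is reduced.

In the other two cases, $\mathcal A_0$ consists of the functions $F=\lambda p(v)+\kappa$ which vanish on the support of $\mu$.

*Case 3: $\dim\mathcal A_0\ge2$.* Some non-zero $F$ has $\kappa=0$, so that $p(V)=0$. Then $V$ takes exactly two values, which determine this $F$ up to a factor, and $\dim\mathcal A_0=2$. A second element has $\kappa\ne0$, and it determines $\Lambda$ as a function of $V$. The support thus consists of two points with different values of $v$. Hence $\mathcal A=\mathcal A_0$, and $\mu$ is of type III.

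*Case 4: $\mathcal A_0$ is spanned by one $F$.* An operator (8) exists, so $\Lambda$ is not constant, and neither is $p$. For some number $\eta$,
$$[T,F]=a(2p'\partial+p'')+\lambda\{p+(bv+c)p'\}=\eta F.$$
It follows that
$$a=0,\qquad p+(bv+c)p'=\eta p,\qquad\eta\kappa=0.$$
If $\kappa=0$, then $p$ has two distinct real roots, which we move to $\pm1$. Evaluation of the middle equation at these roots gives $b=c=0$.

If $\kappa\ne0$, then $p=-(bv+c)p'$. Hence $p$ is proportional to $(v-v_0)^n$ with $n=1$ or $2$, and $bv+c=-(v-v_0)/n$. After a change of units, the support lies in the set $\lambda v^n=1$.

In all instances, therefore,
$$T=\lambda\partial_\lambda+bv\partial+\lambda r(v)+\kappa',\qquad b\in\{0,-\tfrac12,-1\},$$
and $\mu$ is carried by the curves $v=\pm\lambda^b$, with only the positive sign when $b=-1$. Let $\pi_\pm$ be the projections on the $\lambda$-axis of the parts of $\mu$ on these curves. Apply $T\mu=0$ to test functions which depend only on $\lambda$ near one curve and vanish near the other. This gives
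$$\lambda\pi_\pm'+\{\lambda r(\pm\lambda^b)+\kappa'-b\}\pi_\pm=0.$$
A term $r_j\lambda v^j$ with $1+jb\ne0$ contributes the factor $\exp\{-r_j\lambda v^j/(1+jb)\}$ to the solution. If $1+jb=0$, then $\lambda v^j=1$ on the whole support, and the term contributes the same power of $\lambda$ on each curve. Consequently
$$\pi_\pm=c_\pm\lambda^\nu\exp\{-\lambda q(\pm\lambda^b)\}\,d\lambda$$
with common $\nu$ and $q$. The three values of $b$ give types IV, V and VI. ∎

*Proof of Theorem 2, parts (a) and (b).* Let $Y\in\mathcal F_h$ and fix $k\ge2$. By (M) and Proposition 4, $Y$ is an affine function of a vector with law $Z_K(\mu)\in\mathcal F_K$, where $K=\max(h,k+3)$. Thus $Y$ has the form (1), and its mixing law can be taken to be the reduced part $\mu'$ of $\mu$. Moreover, $Z_{k+3}(\mu)\in\mathcal F_{k+3}$ by (L).

If $Y$ is not a scale mixture of normals, $\mu$ is not trivial. Proposition 7, Lemma 6 and Proposition 9 then give
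$$\dim\mathcal F_k\ge d_k+3-\dim\mathcal A(\mu')\ge d_k+1,$$
which is (b). If $k$ is chosen so that $\dim\mathcal F_k\le d_k+1$, then $\dim\mathcal A(\mu')=2$, and Proposition 9 gives (a). ∎

### 5.3 Closure of the six types

We turn to the converse part of Theorem 2. Fix a measure $m$ from Table 1 and a number $\nu_0$ such that $C(\nu_0,q)$ is finite for some $q$. Let $\mathcal S_k$ consist of all absolutely continuous laws (1) with mixing law (3), where $2(\nu-\nu_0)$ is an integer, together with all non-singular normal and Student $t$ laws.

**Proposition 10.** *The system $\mathcal S$ is closed, and $\dim\mathcal S_k=d_k+1$ for $k\ge2$.*

*Proof.* Closure is standard for the normal and $t$ members. For the others, (L) is immediate, and (M) follows on appending a component $\Lambda^{-1/2}U_0$.

For (C), we follow the computation of Arellano-Valle & Azzalini (2021). Partition (1), and write $X_2=BX_1+X_{2\cdot1}$ with $X_{2\cdot1}$ independent of $X_1$. Then
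$$Y_2=\xi_2+B(Y_1-\xi_1)+(\delta_2-B\delta_1)V+\Lambda^{-1/2}X_{2\cdot1}.$$
The conditional law of $Y_2$ has a density for almost every $y_1$. If the $h\times h$ matrix $\Sigma_{11}$ is non-singular, the law of $(V,\Lambda)$ given $Y_1=y_1$ is (3) with
$$\nu\to\nu+\tfrac12h,\qquad q\to q+\tfrac12(y_1-\xi_1-\delta_1v)^\top\Sigma_{11}^{-1}(y_1-\xi_1-\delta_1v).\tag{9}$$
If $\Sigma_{11}$ is singular, the construction (4) transforms $Y_1$ into $(V,\Lambda^{-1/2}U)$. Then $V$ has a density, which excludes types III and IV. Given $Y_1$, the variable $V$ is known, and $\Lambda$ is either known (types I, V, VI) or gamma distributed (type II). The conditional law of $Y_2$ is then normal or $t$.

To count parameters, note that certain rescalings of $v$ and $\lambda$ multiply $\lambda^\nu m$ by a constant. They can be absorbed into $\delta$ and $\Sigma$, and used to bring some coefficients of $q$ into the set $\{0,\pm1\}$. The details are as follows, with $\lambda q(v)$ written on the support of $m$ and up to an additive constant.

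| Type | Form of $\lambda q(v)$ | Rescaling | Coefficient left free |
|---|---|---|---|
| I | $q_1v+q_2v^2$ | $v$ | $q_1$ |
| II | $\lambda(q_0+q_1v+q_2v^2)$ | $v$ and $\lambda$ separately | $q_1$ |
| III | $q_1\lambda v$ | none | $q_1$ |
| IV | $\lambda(q_0+q_1v)$ | $\lambda$ | $q_1$ |
| V | $\lambda(q_0+q_1v)$ | both, preserving $\lambda v^2$ | $q_1$ |
| VI | $q_0\lambda+q_2/\lambda$ | both, preserving $\lambda v$ | $q_2$ |

We are left with countably many one-parameter exponential families $\mu^\theta$ of mixing laws. By (4), the members with $\delta\ne0$ are non-singular affine transforms of $Z_k(H_\tau\mu^\theta)$. The affine map matters only modulo $O(k-1)$, so it ranges over a manifold of dimension $d_k-1$. With $\tau$ and $\theta$ we have $d_k+1$ parameters.

The law $H_\tau\mu^\theta$ is locally Lipschitz in total variation, for $\tau>0$ and $\theta$ in the interior of its interval. The value $\tau=0$ and the endpoints of the interval are treated as separate families. Expectations of test functions are therefore locally Lipschitz in all the parameters. The elliptical members need at most $k(k+3)/2+1$ parameters. Hence $\dim\mathcal S_k\le d_k+1$.

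Finally, under (3) the conditional law of $V$ never has a smooth positive density, and $V$ is not constant. So (3) is reduced and not trivial. By Lemma 5 the system has non-elliptical members, and Theorem 2(b) gives the opposite inequality. ∎

This completes the proof of Theorem 2. No type in the list is redundant.

**Proposition 11.** *For $k\ge3$, a distribution of type I–VI with $\delta\ne0$ is not elliptical and has only one type.*

*Proof.* The first statement follows from (4) and Lemma 5. By the same lemma, an affine map between two canonical forms of the distribution normalizes $SO(k-1)$. It is therefore of the form $(x,y)\mapsto(ax+b,cQy)$ with $Q$ orthogonal. The two mixing laws in (4) then agree up to a change of units, and so do their reduced parts, which are the laws (3). The supports of different types in Table 1 are not related by a change of units. ∎

All six types have densities expressible through the constant in (3). If $\Sigma$ is non-singular and $q_y(v)=\frac12(y-\xi-\delta v)^\top\Sigma^{-1}(y-\xi-\delta v)$, the density of (1) is
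$$(2\pi)^{-k/2}|\Sigma|^{-1/2}\,\frac{C(\nu+k/2,\ q+q_y)}{C(\nu,q)}.$$

## 6 Some consequences

### 6.1 A characterization of the skew-normal distribution

Azzalini & Capitanio (1999, Proposition 7) showed that a skew-normal vector $Z$ with zero location and scale matrix $\Omega$ shares an important property with the normal one. Namely, $Z^\top BZ$ has a $\chi^2$ distribution, with degrees of freedom equal to the rank of $B$, whenever $B$ is positive semi-definite and $B\Omega B=B$. Within minimal closed systems this property has a converse.

**Proposition 12.** *Under the assumptions of Theorem 2, let $Z\in\mathcal F_k$ with $k\ge2$. Suppose that the above property holds for some positive definite $\Omega$, at least for $B$ of rank one. Then, for some vector $\delta$, $Z$ is distributed as*
$$S\,(\delta|U_0|+X),$$
*where $U_0\sim N(0,1)$, $X\sim N_k(0,\Omega-\delta\delta^\top)$ and the random sign $S$ are independent.*

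*Proof.* The choice $B=tt^\top/(t^\top\Omega t)$ shows that $\mathbb E\cosh(t^\top Z)=\exp(t^\top\Omega t/2)$. In terms of (1),
$$\mathbb E\bigl[\cosh\{t^\top(\xi+\delta V)\}\exp\{t^\top\Sigma t/(2\Lambda)\}\bigr]=\exp(t^\top\Omega t/2).\tag{10}$$
Since $k\ge2$, we have $\Sigma\ne0$, and (10) implies that $1/\Lambda$ is bounded. This excludes types II, IV, V and VI.

If $\delta=0$, the left side of (10) is $\cosh(t^\top\xi)$ times an entire function, whereas the right side has no complex zeros. Then $\xi=0$, so that $Z$ is symmetric and hence normal. For type III, linear independence of the exponentials in (10) gives $\xi\pm\delta=0$, and we are back in the previous case.

There remains type I with $\delta\ne0$. By (10), the symmetrized law of $\xi+\delta V$ is normal. It is carried by the lines $\pm\xi+\mathbb R\delta$, so $\xi$ is a multiple of $\delta$. After rescaling $\delta$ and $\psi$, we can write $Z=\delta W+X$ with $\Sigma=\Omega-\delta\delta^\top$, where the density $f$ of $W$ satisfies
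$$f(u)=\psi(u-u_0)e^{au^2+bu}\phi(u),\qquad f(u)+f(-u)=2\phi(u).$$
Here $\phi$ is the $N(0,1)$ density. For $u>|u_0|$ this reads
$$c_+(u-u_0)^\gamma e^{bu}+c_-(u+u_0)^\gamma e^{-bu}=2e^{-au^2}.$$
Letting $u\to\infty$ gives in turn $a=0$, $b=0$, $\gamma=0$ and $c_++c_-=2$. If $u_0\ne0$, the identity on $|u|<|u_0|$ gives $c_+=c_-=1$, which is excluded. Hence $u_0=0$, and $W$ is a half-normal variable with an independent random sign. The statement follows from the symmetry of $X$. ∎

The vector $\delta|U_0|+X$ is the additive representation of the skew-normal distribution (Azzalini & Dalla Valle, 1996). When $\Omega-\delta\delta^\top$ is non-singular, the density of $Z$ is thus
$$2\phi_k(z;\Omega)\{\varepsilon\,\Phi(\alpha^\top z)+(1-\varepsilon)\,\Phi(-\alpha^\top z)\},\qquad\alpha=\frac{\Omega^{-1}\delta}{(1-\delta^\top\Omega^{-1}\delta)^{1/2}},$$
where $\phi_k(\cdot;\Omega)$ is the $N_k(0,\Omega)$ density, $\Phi$ is the $N(0,1)$ distribution function and $\varepsilon=\mathbb P(S=1)$. The singular case is the half-normal boundary of this family.

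### 6.2 One more parameter

The bound $d_k+1$ in Theorem 2 cannot be relaxed. Let $\pi$ be any distribution on the line, and consider (1) with $\Lambda=1$ and $\Sigma$ non-singular. Let the law of $V$ be $\pi$, or proportional to $\exp(-q_1v-q_2v^2)\,\pi(dv)$ with $q_2>0$.

By (9), these distributions form a closed system. The count in Proposition 10, now with two free coefficients, shows that its dimension is at most $d_k+2$. A single additional parameter therefore admits an arbitrary law for $V$.

## 7 Further work

Two questions of distribution theory are left open. The first concerns families which violate (M), because their members extend only up to a finite dimension. The Pearson type II distributions are an elliptical example. Such laws need not be normal mixtures, and their classification would require a substitute for the positivity used in Lemma 8.

The second concerns skewness in several directions. The operators of section 4 have natural analogues when $V$ is a vector. It would be useful to know the smallest closed systems for each number of directions, and how the unified skew-normal family compares with them.

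On the statistical side, Table 1 contains distributions which seem to have received much less attention than the familiar ones. Examples are types I and II with general $\gamma$ and $c_\pm$, and type V with $q_1\ne0$. For these, conditioning reduces to the same update (9), and their value in data fitting remains to be assessed.

## Appendix

### Proof of Proposition 4

The first step is a statement about large subgroups of the rotation group, of the kind established by Montgomery & Samelson (1943). The second adapts the theorem of Schoenberg (1938), following the method of Diaconis & Freedman (1987).

*Axial symmetry.* Let $K\ge11$ be such that $\dim\mathcal F_K\le d_K+1$, and let $P\in\mathcal F_K$. After an affine transform, its symmetry group $G$ is contained in $O(K)$. Let $\mathfrak g$ be the Lie algebra of $G$, and $\mathfrak m$ its orthogonal complement among the skew-symmetric matrices, for the trace inner product. Lemma 1 and (5) give
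$$\dim\mathfrak m\le d_K+1-\tfrac12K(K+3)=K+1.$$
Since $[\mathfrak g,\mathfrak m]\subset\mathfrak m$, for each $M\in\mathfrak m$ the map $N\mapsto[N,M]$ on skew-symmetric matrices has rank at most $2\dim\mathfrak m\le2K+2$.

Suppose that $M$ has rank $2s$. A skew-symmetric matrix commuting with $M$ preserves its kernel and its range. On the range, it commutes with the complex structure $M(-M^2)^{-1/2}$. Such matrices form a space of dimension at most $s^2+\frac12(K-2s)(K-2s-1)$, whence
$$s(2K-3s-1)\le2K+2.$$
By concavity, for $2\le s\le K/2$ the left side is at least $\min\{4K-14,\ K(K-2)/4\}$, which exceeds $2K+2$. Therefore every non-zero $M\in\mathfrak m$ has rank two, and its range is a plane.

Any two of these planes share a line, since otherwise the sum of the two matrices would have rank four. Planes which meet pairwise in this way either all contain one line, or all lie in one three-dimensional subspace $E$. In the first case, $\mathfrak g$ contains all infinitesimal rotations of the orthogonal complement of that line. In the second, $\mathfrak g$ contains $xy^\top-yx^\top$ for all $x\in E$ and $y\perp E$. The commutators of these matrices include the infinitesimal rotations of $E$, so that $\mathfrak m=0$.

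In either case, $P$ is an affine transform of the law of $(V,RS)$, where $R\ge0$ and $S$ is uniform on the unit sphere of $\mathbb R^{K-1}$, independently of $(V,R)$.

*Passage to the limit.* Let $Y\in\mathcal F_k$, $k\ge2$. By (M), $Y$ is an affine function of such a vector for arbitrarily large $K$. By rotation invariance, the function can be taken to involve $S$ only through its first $k$ coordinates. After multiplication by $(K-1)^{1/2}$, these converge in total variation to $N_k(0,I)$ (Diaconis & Freedman, 1987).

Hence $Y$ is the limit in law of vectors $M_K+W_KB_KU$. Here $M_K$ takes values in a line, $W_K\ge0$, $B_K$ is a constant $k\times k$ matrix of operator norm one, and $U\sim N_k(0,I)$ is independent of $(M_K,W_K)$.

The two vectors $M_K\pm W_KB_KU$ have the same law, so both summands are tight. Then $W_K$ is tight, because $|B_KU|$ is stochastically at least as large as $|U_1|$. Also, the lines carrying $M_K$ all meet a fixed ball. Along a subsequence the lines, the matrices and the laws of $(M_K,W_K)$ converge. It follows that $Y$ is distributed as
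$$\xi+\delta V+WBU,$$
where $\delta\ne0$ and $U$ is independent of $(V,W)$. Since $Y$ has a density and $k\ge2$, we have $W>0$ almost surely. This is (1) with $\Lambda=W^{-2}$, and (4) completes the proof. ∎
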